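# Optimal Rates for Efficient Graphon Estimation by Degree Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting the nodes by degree is a cheap substitute for the combinatorial search in graphon estimation. We determine how much accuracy it can buy, at every smoothness, latent dimension and edge density. We give a polynomial-time estimator, and a lower bound for low-degree polynomial estimators that matches it up to logarithmic factors. For dense $\alpha$-Hölder graphons with the monotone degrees assumed by Chan and Airoldi, the sorted histogram attains this rate exactly when $\alpha\ge 3/4$. The rate is slower than the minimax rate exactly when $1/3<\alpha<1$. If the degrees are spread out but not monotone, sorting still improves on the rate of singular value thresholding, typically by half a latent dimension. Monotonicity nevertheless matters: one fold in the degree function changes the rate for Lipschitz graphons from $n^{-1}$ to $n^{-4/5}$.

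**Keywords:** graphon, degree sorting, network histogram, semidefinite programming, low-degree polynomials.

## 1. Introduction

A graphon can be fitted to a network at the minimax rate by searching over all ways of grouping the nodes, but this search is infeasible. Practical estimators replace it by something cheaper. The simplest replacement is to order the nodes by degree.

### 1.1 Degree sorting and efficient estimation

Chan and Airoldi (2014) sought an estimator that is both accurate and efficient. Their sorting-and-smoothing (SAS) algorithm orders the nodes by degree, averages the adjacency matrix over blocks, and denoises the block averages. For dense Lipschitz graphons with sparse gradients, whose degree function increases with slope bounded above and below, they state an error of order $(\log n)/n$.

This leaves two questions. Is local averaging the best use that an efficient algorithm can make of the sorted order? And does monotonicity of the degrees, which was introduced for identifiability, also govern what can be computed?

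### 1.2 Related work

Earlier results fall into two groups.

The first group ignores computation. Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) analyzed least squares over node partitions. For dense $\alpha$-Hölder graphons on $[0,1]^2$, the minimax rate is $n^{-2\alpha/(\alpha+1)}+(\log n)/n$.

The second group concerns efficient methods. With average degree of order $d$ and latent dimension $q$, universal singular value thresholding (USVT; Chatterjee, 2015) has error $O(d^{-2\alpha/(2\alpha+q)})$ (Xu, 2018). Zhang, Levina and Zhu (2017) compare nodes through their common neighbors. The canonical degree order goes back to Bickel and Chen (2009). Sorting has since been extended to sparse graphs (Borgs et al., 2021) and to collections of graphs (Sogan and Rebafka, 2026), and Janssen, Lin and Smith (2026) build estimators on other estimated orders.

On the negative side, Luo and Gao (2024) used the method of Schramm and Wein (2022) to show that low-degree estimators miss the minimax rate over unrestricted Hölder classes. Their bound does not apply under a degree condition.

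We also borrow several techniques. Our semidefinite program is related to those of Peng and Wei (2007), Vu et al. (2013) and Amini and Levina (2018). The benefit of discarding the diagonal of the Gram matrix of a wide matrix appears in Florescu and Perkins (2016). Even, Giraud and Verzelen (2024, 2025) found analogous thresholds in Gaussian clustering, and we follow them in computing cumulants by conditioning on the latent variables.

### 1.3 Contributions

We propose an estimator that sorts the nodes and then learns a smoothing matrix that is banded in the sorted order (Section 3). In Section 4 we show that this estimator, or the plain histogram where that is better, matches a low-degree lower bound in every regime.

For dense graphs under the degree condition of Chan and Airoldi, the resulting rate is

$$
\begin{cases}
n^{-2\alpha/(\alpha+1)}, & 0<\alpha\le 1/3,\\
n^{-5\alpha/(4\alpha+2)}, & 1/3\le\alpha\le 3/4,\\
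n^{-\alpha}, & 3/4\le\alpha\le 1,\\
n^{-1}, & \alpha\ge 1.
\end{cases}\tag{1.1}
$$

We also treat graphons whose degree distribution merely has a density in $L^{3/2}$. There the main term is $d^{-2\alpha/(2\alpha+q-1/2)}$, which is the USVT rate with half a dimension removed. Section 5 gives examples, and the proofs are in the appendices.

## 2. Graphons and degree conditions

### 2.1 The model

Let $w:[0,1]^q\times[0,1]^q\to[0,1]$ be symmetric, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]^q$. Given the $U_i$, the edges of the observed graph are independent, with

$$G_{ij}\sim\mathrm{Bernoulli}(\rho\theta_{ij}),\qquad \theta_{ij}=w(U_i,U_j),\qquad i<j.$$

Put $d=n\rho$ and assume $1\le d\le n$. We use the standard loss

$$\mathrm{MSE}(\hat\theta,w)=\frac1{n^2}\,\mathbb E\sum_{i\ne j}(\hat\theta_{ij}-\theta_{ij})^2 .$$

Fix $\alpha>0$ and $L\ge 8$, and put $s=\lceil\alpha\rceil-1$. We call $w$ *$\alpha$-Hölder* if its partial derivatives of order at most $s$ are bounded by $L$, and those of order $s$ are $(\alpha-s)$-Hölder with constant $L$.

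The parameters $\alpha,q,L,\rho$ are treated as known. Constants, including those in $\lesssim$, depend only on $\alpha,q,L$, and $n$ is larger than such a constant. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms.

### 2.2 Conditions on the degree function

Let $g(x)=\int w(x,y)\,dy$. The first condition is that of Chan and Airoldi.

**Condition 1 (Monotone degrees).** $q=1$, and $L^{-1}(y-x)\le g(y)-g(x)\le L(y-x)$ for all $x<y$.

**Condition 2 (Spread degrees).** $|g(x)-g(y)|\le L|x-y|_\infty$, and $g(U_1)$ has a density $f$ with $\int f^{3/2}\le L$.

Let $\mathcal M$ and $\mathcal S$ be the classes of $\alpha$-Hölder graphons that satisfy Conditions 1 and 2, respectively. For $q=1$ we have $\mathcal M\subset\mathcal S$. Condition 2 is mild. It holds for some $L$ whenever $g$ is smooth and has no degenerate critical point.

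### 2.3 Low-degree estimators

**Definition 1.** An estimator has *degree $D$* if each $\hat\theta_{ij}$ is a polynomial of degree at most $D$ in the entries of $G$.

Polynomials of polylogarithmic degree express small subgraph counts and power iterations, and they are a standard proxy for efficient algorithms. Our lower bounds are unconditional theorems about this class. For general polynomial-time algorithms they are evidence rather than proof (see Buhai et al., 2025, for limits of the proxy).

## 3. Proposed algorithm

USVT must learn each direction of the signal against the noise of the whole matrix, at a cost of order $\rho n$ in squared error. Sorting confines the nodes that resemble a given node to a band of some size $m$. Within the band, the noise in the off-diagonal part of the Gram matrix is only of order $\rho\sqrt{mn}$. We therefore learn the smoother inside the band.

The tuning parameter is a bandwidth $h$ with $1/h\in\mathbb N$. For a sufficiently large constant $C_1$, put

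$$k=h^{-q},\qquad \delta=\sqrt{(\log n)/d},\qquad \tau=C_1(h+\delta),\qquad \kappa=C_1k/n .$$

Split the nodes into three fixed folds of nearly equal size. The two stages below are run three times, with $R$ equal to one fold and $V$ equal to its complement. Each pair of nodes takes its estimate from the first run in which both nodes lie in $V$.

### 3.1 Stage 1: Sorting

Order the nodes $i\in V$ by their normalized degrees

$$\hat g_i=\frac1{\rho|R|}\sum_{j\in R}G_{ij}.$$

### 3.2 Stage 2: Learned smoothing

Let $\mathcal C$ be the set of symmetric $V\times V$ matrices $S$ such that

$$0\preceq S\preceq I,\qquad S_{ii}=\kappa,\qquad \|S\|_1\le C_1n,\qquad S_{ii'}=0\ \text{ if }\ |\hat g_i-\hat g_{i'}|>\tau .$$

Compute

$$\hat S\in\operatorname*{argmax}_{S\in\mathcal C}\ \langle S,\,G_{VR}G_{VR}^\top\rangle,\qquad \hat\theta_{VV}=\rho^{-1}\hat S\,G_{VV}\,\hat S,\tag{3.1}$$

and clip the entries of $\hat\theta$ to $[0,1]$.

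A histogram has the same form, with $\hat S$ replaced by a block-averaging matrix. The constraint $S_{ii}=\kappa$ limits the degrees of freedom. It also makes the solution independent of the diagonal of the Gram matrix, which is strongly biased.

### 3.3 Complexity

Stage 1 takes $O(n^2)$ operations. Stage 2 is a semidefinite program of polynomial size, and $\kappa I$ is a relative interior point of $\mathcal C$. A feasible point whose value is within $1$ of the optimum suffices for the proofs. The algorithm therefore runs in polynomial time.

## 4. Theoretical properties

In Sections 4.1 and 4.2 we assume $d\ge\log n$.

### 4.1 Accuracy of the sorted histogram

The *sorted histogram* orders all nodes by degree and cuts the order into $\lceil 1/\delta\rceil$ bins of nearly equal size. For each pair of bins, it averages the off-diagonal entries of $G/\rho$ and rounds the result to the nearest point of $\{0,1/n,\dots,1\}$.

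**Lemma 1.** For $w\in\mathcal M$, the sorted histogram has $\mathrm{MSE}\lesssim((\log n)/d)^{\min(\alpha,1)}$.

The next lemma shows that changing the binwidth or denoising the block averages cannot improve the exponent.

**Lemma 2.** Let $\rho=1$ and $\alpha<1$. There is a $w\in\mathcal M$ with the following property. Suppose an estimator cuts the degree order into bins of sizes between $b$ and $2b$, where $b=b(n)\ge2$, and is constant on each pair of bins. Then $\mathrm{MSE}\gtrsim n^{-\alpha}$.

### 4.2 Accuracy of the learned smoother

Here $w\in\mathcal S$ and $k\le n/\log^2n$. Cut $[0,1]^q$ into $k$ cubes of side $h$. Let $\mathcal P$ be the space of functions that are polynomials of degree at most $s$ on each cube. The algorithm does not know which nodes share a cube, but a smoother built from this knowledge is feasible.

**Lemma 3.** There is an event $\Omega$, determined by $U$ and $G_{VR}$ and of probability at least $1-2n^{-2}$, on which the following hold.

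1. $|\hat g_i-g(U_i)|\le C_1\delta/2$ for all $i\in V$.
2. $\frac12\int\varphi^2\le |X|^{-1}\sum_{i\in X}\varphi(U_i)^2\le2\int\varphi^2$ for all $\varphi\in\mathcal P$ and $X\in\{V,R\}$.
3. Some $S^*\in\mathcal C$ fixes the vector $(\varphi(U_i))_{i\in V}$ for every $\varphi\in\mathcal P$.

Comparing $\hat S$ with $S^*$ bounds the signal that $\hat S$ discards. Put

$$\Psi=h^{2\alpha}+\frac1d+\min\Big\{\frac{k\sqrt\tau}{d},\frac{\sqrt n}{d}\Big\}.$$

**Lemma 4.** With $P=\rho\theta_{VR}$, we have $\mathbb E\big[\langle I-\hat S,PP^\top\rangle\mathbf 1_\Omega\big]\lesssim d^2\Psi\log^2n$.

**Lemma 5.** The estimator (3.1) has $\mathrm{MSE}\lesssim\Psi\log^2n+k^2/(nd)$.

The factor $\sqrt\tau$ is the gain from sorting. The alternative term $\sqrt n/d$ does not use the degrees. It is the accuracy with which two nodes can be compared through common neighbors.

### 4.3 Limits of low-degree estimators

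We hide a random pattern that the degrees cannot reveal. When $g$ is monotone, the degree of a node carries a little information about its position even below the scale $d^{-1/2}$, and an algorithm could try to amplify it. We prevent this by giving the pattern many vanishing moments.

Fix $D\ge2$. Let $\psi$ be a polynomial on $[0,1]$ of degree at most $D+2s+3$ that is divisible by $x^{s+1}(1-x)^{s+1}$, is orthogonal to all polynomials of degree at most $D$, and has $\int\psi^2=1$. It exists because we impose $D+1$ linear constraints on a space of dimension $D+2$. Put $\chi(x)=\prod_{l\le q}\psi(\{x_l/h\})$, where braces denote the fractional part.

Let $B$ be a symmetric $k\times k$ matrix with independent uniform signs on and above the diagonal, and set

$$w_B(x,y)=\frac12+\frac{\beta(x)+\beta(y)}8+\varepsilon\,\xi(x)\xi(y)B_{c(x)c(y)}.\tag{4.1}$$

We use two versions of this prior. In each, the $k$ labels $c$ are divided equally among $W$ slabs, and a statistic $\omega$ of each node is revealed.

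* **Monotone prior.** Take $\beta(x)=x_1$ and $\xi=\chi$. Let $c(x)$ be the cube containing $x$, so that $k=h^{-q}$. Let $W$ divide $1/h$, and let $\omega(x)=\lfloor Wx_1\rfloor$ be the slab of $x$. Put $t(x)=(x_1-\omega(x)/W)/8$ and $\Delta=1/(8W)$.
* **Folded prior.** Let $1/h$ be even and $\tilde x=(\min(x_1,1-x_1),x_2,\dots,x_q)$. Take $\beta(x)=x_1(1-x_1)$ and $\xi(x)=\mathrm{sign}(\frac12-x_1)\chi(\tilde x)$. Let $c(x)$ be the cube containing $\tilde x$, so that $k=h^{-q}/2$. The slab of $x$ is $\lfloor\tilde x_1/h\rfloor$, so that $W=1/(2h)$. Put $\omega(x)=\tilde x_1$, $t=0$ and $\Delta=0$.

**Lemma 6.** There is a constant $C$ such that, if $\varepsilon\le D^{-C}h^\alpha$, then every $w_B$ takes values in $[3/8,7/8]$ and lies in $\mathcal S$. For the monotone prior with $q=1$, it lies in $\mathcal M$.

**Lemma 7.** There is a constant $C_2$ with the following property. Suppose that

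$$d\Delta^2\le D^{-C_2},\qquad \varepsilon^2= D^{-C_2}\min\Big\{h^{2\alpha},\frac{k}{d\sqrt W},\frac{\sqrt n}d\Big\}.\tag{4.2}$$

Then Lemma 6 applies, and under either prior every degree-$D$ estimator satisfies

$$3\big(\mathbb E(\hat\theta_{ij}-\theta_{ij})^2\big)^{1/2}\ge\varepsilon-2\Delta\qquad\text{for all } i\ne j.$$

This holds even if the coefficients of the estimator depend arbitrarily on $\omega(U_1),\dots,\omega(U_n)$.

The bound therefore does not come from any difficulty that polynomials may have in sorting. The estimator is given the expected degrees for free, more precisely than the observed degrees would give them.

### 4.4 Overall rates

Define

$$
\gamma=\begin{cases}
\dfrac{5\alpha}{4\alpha+2q} & \text{for both classes, if }4\alpha+2q\le5,\\[2mm]
\min(\alpha,1) & \text{for }\mathcal M,\text{ if }\alpha>3/4,\\[1mm]
\dfrac{2\alpha}{2\alpha+q-1/2} & \text{for }\mathcal S,\text{ if }4\alpha+2q>5,
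\end{cases}
$$

and

$$r_{\rm stat}=(nd)^{-\alpha/(\alpha+q)}+\frac1d,\qquad r_{\rm comp}=r_{\rm stat}+\min\Big\{d^{-\gamma},\frac{\sqrt n}{d}\Big\}.$$

**Theorem 1.** Let $\mathcal W$ be $\mathcal M$ or $\mathcal S$, and let $1\le d\le n$.

**(a)** Over all estimators,
$$r_{\rm stat}\lesssim\inf_{\hat\theta}\sup_{w\in\mathcal W}\mathrm{MSE}(\hat\theta,w)\lesssim r_{\rm stat}\log n.$$

**(b)** There is a polynomial-time estimator with
$$\sup_{w\in\mathcal W}\mathrm{MSE}(\hat\theta,w)\lesssim r_{\rm comp}\log^3n.$$

**(c)** There is a constant $C$ such that, for every $D\ge2$, every degree-$D$ estimator has
$$\sup_{w\in\mathcal W}\mathrm{MSE}(\hat\theta,w)\ge D^{-C}r_{\rm comp}.$$

Setting $d=n$ and $q=1$, and using Lemmas 1 and 2, gives the following.

**Corollary 1.** For dense graphs and the class $\mathcal M$, the rate $r_{\rm comp}$ is of order (1.1). It is polynomially larger than the minimax rate if and only if $1/3<\alpha<1$. Degree-sorted block estimators attain it, up to logarithmic factors, if and only if $\alpha\ge3/4$.

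## 5. Examples

The table lists the exponent $e$ in the rate $n^{-e}$ for dense graphs. The USVT column is the upper bound of Xu (2018).

| Class | $q$ | $\alpha$ | USVT | Sorted histogram | $r_{\rm comp}$ | Minimax |
|---|---|---|---|---|---|---|
| $\mathcal M$ | 1 | 1/4 | 1/3 | 1/4 | **2/5** | 2/5 |
| $\mathcal M$ | 1 | 1/2 | 1/2 | 1/2 | **5/8** | 2/3 |
| $\mathcal M$ | 1 | 3/4 | 3/5 | 3/4 | **3/4** | 6/7 |
| $\mathcal M$ | 1 | 1 | 2/3 | 1 | **1** | 1 |
| $\mathcal S$ | 1 | 1 | 2/3 | – | **4/5** | 1 |
| $\mathcal S$ | 1 | 2 | 4/5 | – | **8/9** | 1 |
| $\mathcal S$ | 2 | 1 | 1/2 | – | **4/7** | 2/3 |
| $\mathcal S$ | 2 | 2 | 2/3 | – | **8/11** | 1 |

The fourth and fifth rows isolate the role of monotonicity. The hard graphons in the fifth row have a parabola as their degree function, so the expected degree of a node determines its position up to one bit. That bit leaves the minimax exponent unchanged, but it costs low-degree estimators a factor $n^{1/5}$.

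One test graphon of Chan and Airoldi, $w(u,v)=|u-v|$, also has a parabolic degree function. Their reported error for it stays near $0.042$ as $n$ grows from 200 to 1000. It satisfies Condition 2, so (3.1) estimates it with error $O(n^{-4/5}\log^3n)$.

## 6. Conclusion

The degree conditions studied here do not change the minimax exponent, but they determine the exponent in Theorem 1(b) and (c). With monotone degrees and $\alpha\ge3/4$, sorting and averaging already attains that exponent. In the other cases it is attained by sorting and then learning the smoother. We have not addressed adaptation to unknown $\alpha$ and $q$, or a derivation of the lower bound from a standard average-case hardness assumption.

## Appendix A. Three tools

**Lemma A.** Let $\mathcal N$ be a finite set of symmetric matrices with entries in $[0,1]$, and take norms over off-diagonal entries. Let $\hat\theta,\tilde\theta$ be random elements of $\mathcal N$ with $\|G-\rho\hat\theta\|_F\le\|G-\rho\tilde\theta\|_F$. Then

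$$\mathbb E\|\hat\theta-\theta\|_F^2\le3\,\mathbb E\|\tilde\theta-\theta\|_F^2+C\rho^{-1}\log(2|\mathcal N|).$$

*Proof.* Condition on $U$. By Bernstein's inequality, with probability at least $1-2|\mathcal N|e^{-u}$, every $M\in\mathcal N$ satisfies

$$|\langle G-\rho\theta,M-\theta\rangle|\le\tfrac14\rho\|M-\theta\|_F^2+Cu.$$

Expand the squares in the hypothesis, apply this bound to $\hat\theta$ and $\tilde\theta$, and integrate over $u$. ∎

**Lemma B** (Tropp, 2016, Theorem I). For independent centered symmetric random matrices $M_j$ of size at most $n$,

$$\mathbb E\Big\|\sum_jM_j\Big\|\lesssim\sqrt{\log n}\,\Big\|\sum_j\mathbb EM_j^2\Big\|^{1/2}+\log n\,\big(\mathbb E\max_j\|M_j\|^2\big)^{1/2}.$$

**Lemma C** (Schramm and Wein, 2022, Theorem 2.7). Let $Y$ be bounded and $X_e\in[p_0,p_1]\subset(0,1)$. Given $(X,Y)$, let the $G_e$ be independent $\mathrm{Bernoulli}(X_e)$ variables. Let $K_F$ be the joint cumulant of $Y$ and $(X_e)_{e\in F}$. Then every polynomial $\varphi$ of degree at most $D$ satisfies

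$$\big(\mathbb E[Y\varphi(G)]\big)^2\le\mathbb E[\varphi(G)^2]\sum_{|F|\le D}\frac{K_F^2}{(p_0(1-p_1))^{|F|}}.$$

*Proof.* We recall the argument. Take $\varphi$ multilinear. Let $\zeta_e\in\{-p_0,1-p_1\}$ be independent and centered, so that their variance is $p_0(1-p_1)$. We may generate $G_e$ as $\mathrm{Bernoulli}(X_e+\zeta_e)$.

Write $\mathbb E\varphi(X+z)=\sum_F\varphi_Fz^F$. Jensen's inequality, conditionally on $\zeta$, gives $\mathbb E\varphi(G)^2\ge\sum_F\varphi_F^2(p_0(1-p_1))^{|F|}$. The identity $\mathbb E[YX^{F'}]=\sum_{F\subset F'}K_F\,\mathbb EX^{F'\setminus F}$ gives $\mathbb E[Y\varphi(G)]=\sum_F\varphi_FK_F$. Apply the Cauchy–Schwarz inequality. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

By Bernstein's inequality, two facts hold with probability $1-O(n^{-2})$. Every degree, divided by $\rho(n-1)$, is within $C\delta$ of $g(U_i)$. Also, every subinterval of $[0,1]$ of length $C\delta$ contains more than $n\delta+1$ of the $U_i$.

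Suppose two nodes of one bin were more than $C'\delta$ apart, with $C'$ large. By Condition 1, all nodes in the middle third of the interval between them would have degrees strictly between theirs. These nodes would lie in the same bin, which has at most $n\delta+1$ members. This is a contradiction, so each bin has diameter $O(\delta)$.

Hence some grid-valued block matrix $\tilde\theta$ on the same bins has entrywise error $O(\delta^{\min(\alpha,1)})$. The histogram minimizes $\|G-\rho M\|_F$ among such matrices $M$. With $K=\lceil1/\delta\rceil$, the set $\mathcal N$ of these matrices over all partitions into $K$ bins has

$$\log|\mathcal N|\le n\log K+K^2\log(n+1)\lesssim n\log n.$$

Lemma A completes the proof. ∎

### B.2 Proof of Lemma 2

For a small constant $c>0$, take

$$w(x,y)=\frac12+\frac{x+y}8+c\sum_{l\ge0}2^{-l\alpha}\cos\big(2\pi2^l(x-y)\big).$$

The lacunary sum is $\alpha$-Hölder and does not affect $g$, so $w\in\mathcal M$. By orthogonality,

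$$\int\big(w(x,y)-w(x',y)\big)^2dy=\frac{(x-x')^2}{64}+c^2\sum_l2^{-2l\alpha}\big(1-\cos2\pi2^l(x-x')\big)\gtrsim|x-x'|^{2\alpha}.$$

For the last step when $|x-x'|\le1/2$, use an $l$ with $2^l|x-x'|\in[1/4,1/2]$. The integrand is $O(|x-x'|^{2\alpha})$, so Hoeffding's inequality shows that, with probability tending to one,

$$\sum_{j\ne i,i'}(\theta_{ij}-\theta_{i'j})^2\gtrsim n|U_i-U_{i'}|^{2\alpha}\quad\text{for all }i\ne i'.\tag{B.1}$$

There are at least $n/(2b)$ bins, and their degree ranges sum to at most $n$. So at least $n/(4b)$ bins have range at most $4b$. These bins contain at least $nb/8$ ordered pairs of nodes.

Given $U$, the difference of two degrees takes any one value with probability $O(n^{-1/2})$. The expected number of pairs with degree difference at most $4b$ and $|U_i-U_{i'}|\le\eta n^{-1/2}$ is therefore $O(\eta nb)$. Take $\eta$ to be a small constant. With probability at least $1/2$, at least $nb/16$ ordered pairs then share a bin and are more than $\eta n^{-1/2}$ apart.

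The two nodes of such a pair receive the same estimates in all other columns. By (B.1), their squared row errors sum to at least a constant times $n^{1-\alpha}$. Each node lies in at most $4b$ ordered pairs, so the total squared error is $\gtrsim n^{2-\alpha}$. ∎

### B.3 Proof of Lemma 3

Given $U_i$, the sum $\sum_{j\in R}G_{ij}$ is binomial with mean $\rho|R|g(U_i)$. Item 1 follows from Bernstein's inequality.

Let $\nu=\binom{s+q}{q}$. An $L^2$-orthonormal basis $\varphi_1,\dots,\varphi_\nu$ of the polynomials on one cube satisfies $\sum_l\varphi_l(x)^2\le C_0k$. By the matrix Chernoff inequality on each cube, item 2 fails with probability at most $Cke^{-cn/k}\le n^{-2}$. Let $\Omega$ be the event that items 1 and 2 hold.

Let $\Pi$ be the orthogonal projection onto $\{(\varphi(U_i))_{i\in V}:\varphi\in\mathcal P\}$, and put $Q=I-\Pi$. The matrix $\Pi$ is block diagonal over the cubes, with blocks of rank at most $\nu$. By item 2,

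$$\Pi_{ii}=\max_{\varphi\in\mathcal P}\frac{\varphi(U_i)^2}{\sum_{j\in V}\varphi(U_j)^2}\le\frac{2C_0k}{|V|}\le\frac\kappa2 .$$

We take $S^*=\Pi+Q\Lambda Q$ with $\Lambda=\mathrm{diag}(\lambda)$. The constraints $S^*_{ii}=\kappa$ read $(Q\circ Q)\lambda=u$, where $\circ$ is the entrywise product and $u_i=\kappa-\Pi_{ii}\in[\kappa/2,\kappa]$.

The matrix $I-Q\circ Q=2\,\mathrm{diag}(\Pi)-\Pi\circ\Pi$ has absolute row sums at most $3\kappa/2\le1/4$. The Neumann series therefore gives a solution with $\|\lambda-u\|_\infty\le\kappa/3$. In particular $0\le\lambda_i\le1$, so $0\preceq S^*\preceq I$. By construction, $S^*$ fixes the range of $\Pi$.

The matrix $S^*$ is block diagonal over the cubes, and within a cube $|\hat g_i-\hat g_{i'}|\le Lh+C_1\delta\le\tau$. Finally,

$$S^*=\Lambda+\Pi-\Pi\Lambda-\Lambda\Pi+\Pi\Lambda\Pi .$$

A block of size $N$ of any of the last four terms has Frobenius norm at most $\sqrt\nu$, and hence entrywise $\ell_1$ norm at most $N\sqrt\nu$. Thus $\|S^*\|_1\le(1+4\sqrt\nu)n\le C_1n$. ∎

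### B.4 Proof of Lemma 4

Work on $\Omega$. Write

$$Z=G_{VR}-P,\qquad T=I-\hat S,\qquad \Gamma=\hat S-S^*,\qquad \mathcal R=\langle T,PP^\top\rangle .$$

Let $H$ be $ZZ^\top$ with its diagonal set to zero. Obtain $\bar P$ from $P$ by replacing each $w(\cdot,U_j)$ with its piecewise Taylor polynomial in $\mathcal P$. Then $\|P-\bar P\|_{\max}\lesssim\rho h^\alpha$ and $S^*\bar P=\bar P$. Consequently

$$\langle I-S^*,PP^\top\rangle\le\|P-\bar P\|_F^2\lesssim d^2h^{2\alpha}.$$

Since $\hat S$ is optimal and $\Gamma$ has zero diagonal,

$$\mathcal R\le Cd^2h^{2\alpha}+2\langle\Gamma,ZP^\top\rangle+\langle\Gamma,H\rangle.\tag{B.2}$$

We bound the right side in two ways.

**Using the $\ell_1$ constraint.** For any $V\times R$ matrix $M$ determined by $U$, Bernstein's inequality gives

$$\mathbb E\big[\|ZM^\top\|_{\max}\mid U\big]\lesssim\|M\|_{\max}\sqrt{d\log n},\qquad \mathbb E\|H\|_{\max}\lesssim\rho\sqrt{n\log n}+\log n.\tag{B.3}$$

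We have $\|\Gamma\|_1\lesssim n$. For $d\ge\sqrt n$ it follows that

$$\mathbb E[\mathcal R\mathbf 1_\Omega]\lesssim d^2h^{2\alpha}+d\sqrt n\log n.\tag{B.4}$$

For $d<\sqrt n$ the same bound holds, because $\mathcal R\le\|P\|_F^2\le d^2$.

**Using the band.** For $a\in\mathbb Z$, let

$$J_a=[2\tau a,2\tau(a+1)),\qquad V_a=\{i\in V:g(U_i)\in J_a\},\qquad\mu_a=\int_{J_a}f .$$

By Hölder's inequality and Condition 2,

$$\sum_a\mu_a^2\le\sum_a\mu_a^{3/2}\le\sqrt{2\tau}\int f^{3/2}\lesssim\sqrt\tau.\tag{B.5}$$

By Lemma 3, $\Gamma_{ii'}=0$ unless $|g(U_i)-g(U_{i'})|\le2\tau$. So $\Gamma$ is block tridiagonal with respect to the sets $V_a$, which depend only on $U$.

*The quadratic term.* Put $V_a'=V_a\cup V_{a+1}$, and let a set subscript denote a principal submatrix. Then

$$\langle\Gamma,H\rangle=\sum_a\langle\Gamma_{V_a'},H_{V_a'}\rangle-\sum_a\langle\Gamma_{V_a},H_{V_a}\rangle .$$

For any set $X$, the matrix $\Gamma_X$ is a difference of two positive semidefinite matrices of trace $\kappa|X|$. Hence

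$$|\langle\Gamma,H\rangle|\le4\kappa\sum_a|V_a'|\,\|H_{V_a'}\|.$$

Fix $U$ and a set $X$ of size $m$. Write $H_X=\sum_{j\in R}M_j$, where $M_j$ is the off-diagonal part of $z_jz_j^\top$ and $z_j=(Z_{ij})_{i\in X}$. The $M_j$ are independent and centered. The matrix $\mathbb EM_j^2$ is diagonal, with entries at most $m\rho^2$. Also $\|M_j\|\le\|z_j\|^2$, and Chernoff's bound gives $(\mathbb E\max_j\|z_j\|^4)^{1/2}\lesssim\rho m+\log n$. By Lemma B,

$$\mathbb E\big[\|H_X\|\mid U\big]\lesssim(\rho\sqrt{mn}+1)\log^2n .$$

The size $|V_a|$ is binomial, so $\mathbb E|V_a|^{3/2}\le n\mu_a+(n\mu_a)^{3/2}$. Using (B.5) and $\tau\ge d^{-1/2}$, we get

$$\mathbb E\big[|\langle\Gamma,H\rangle|\mathbf 1_\Omega\big]\lesssim\kappa\,(\rho n^2\sqrt\tau+n)\log^2n\lesssim kd\sqrt\tau\log^2n.\tag{B.6}$$

*The linear term.* Split

$$\langle\Gamma,ZP^\top\rangle=\langle\Gamma,Z(P-\bar P)^\top\rangle+\langle\Gamma\bar P,Z\rangle.$$

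By (B.3), the first part contributes at most $Cdh^\alpha\sqrt{d\log n}\lesssim d^2h^{2\alpha}+d\log n$ in expectation.

For $i\in V_a$, row $i$ of $\Gamma\bar P$ lies in the span $\mathcal L_a$ of the rows of $\bar P$ indexed by $V_{a-1}\cup V_a\cup V_{a+1}$. The rows belonging to one cube span at most $\nu$ dimensions. Since $Lh\le\tau$, every cube involved lies inside $g^{-1}(J_{a-2}\cup\dots\cup J_{a+2})$. Comparing volumes gives

$$\dim\mathcal L_a\le\nu k\sum_{|a'-a|\le2}\mu_{a'}.$$

Let $\mathcal Z$ be the sum, over all $a$ and $i\in V_a$, of the squared norm of the projection of row $i$ of $Z$ onto $\mathcal L_a$. These spaces depend only on $U$, so (B.5) gives

$$\mathbb E\mathcal Z\le\rho\sum_an\mu_a\,\nu k\sum_{|a'-a|\le2}\mu_{a'}\lesssim kd\sqrt\tau .$$

Moreover $\Gamma\bar P=-T\bar P$ and $T^2\preceq T$, so $\|\Gamma\bar P\|_F\le\sqrt{\mathcal R}+Cdh^\alpha$. Therefore

$$2|\langle\Gamma\bar P,Z\rangle|\le2\|\Gamma\bar P\|_F\sqrt{\mathcal Z}\le\tfrac12\mathcal R+Cd^2h^{2\alpha}+3\mathcal Z .$$

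Insert these bounds and (B.6) into (B.2). This gives

$$\mathbb E[\mathcal R\mathbf 1_\Omega]\lesssim d^2h^{2\alpha}+d\log n+kd\sqrt\tau\log^2n.$$

Together with (B.4), this proves the lemma. ∎

### B.5 Proof of Lemma 5

Because of clipping, $\Omega^c$ contributes $O(n^{-2})$ to the MSE. On $\Omega$, we first transfer Lemma 4 from the columns in $R$ to those in $V$.

Let $v(y)=\rho(w(U_i,y))_{i\in V}$, and let $\bar v$ be its piecewise Taylor polynomial in $y$. Then $\|v(y)-\bar v(y)\|^2\lesssim n\rho^2h^{2\alpha}$. Every coordinate of $T\bar v$ lies in $\mathcal P$, so item 2 of Lemma 3 gives

$$\sum_{j\in V}\|T\bar v(U_j)\|^2\lesssim\sum_{j\in R}\|T\bar v(U_j)\|^2.$$

With $P'=\rho(w(U_i,U_j))_{i,j\in V}$, it follows that

$$\|\hat SP'\hat S-P'\|_F^2\le4\|TP'\|_F^2\lesssim\mathcal R+d^2h^{2\alpha}.$$

Now write $G_{VV}=P'-\mathrm{diag}(P')+Z'$. The diagonal part has squared norm at most $n\rho^2\le d$. Given $U$ and $G_{VR}$, the entries of $Z'$ above the diagonal are independent and centered, with variances at most $\rho$. Hence

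$$\mathbb E\big[\|\hat SZ'\hat S\|_F^2\mid U,G_{VR}\big]\le2\rho\|\hat S\|_F^4\le2\rho(\mathrm{tr}\,\hat S)^2\lesssim\rho k^2 .$$

Add the three contributions, apply Lemma 4, divide by $\rho^2n^2=d^2$, and sum over the three runs. ∎

### B.6 Proof of Lemma 6

The Nikolskii and Markov inequalities for polynomials give $\|\psi^{(j)}\|_\infty\le D^C$ for $j\le s+1$. Since $\psi$ vanishes to order $s+1$ at both endpoints, the function $\xi(x)\xi(y)B_{c(x)c(y)}$ is $C^s$ and its derivatives of order $s$ are Lipschitz. Its derivatives of order $j\le s+1$ are at most $D^Ch^{-j}$. Its $\alpha$-Hölder norm is therefore at most $D^Ch^{-\alpha}$. This proves the claims about range and smoothness.

The function $\xi$ integrates to zero on every cube, so $g$ equals $\beta/8$ plus a constant. For the monotone prior, $g$ has slope $1/8$ in $x_1$ and $\int f^{3/2}=\sqrt8$. For the folded prior, $\beta(U_1)$ has density $2(1-4u)^{-1/2}$ on $[0,1/4]$, which gives $\int f^{3/2}=8$. ∎

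### B.7 Proof of Lemma 7

By symmetry take $\{i,j\}=\{1,2\}$. Write $\omega_i,c_i,\xi_i,t_i$ for the values at $U_i$, and put $\omega=(\omega_1,\dots,\omega_n)$ and $Y_{ij}=\xi_i\xi_jB_{c_ic_j}$. Then

$$\theta_{ij}=\theta^0_{ij}(\omega)+t_i+t_j+\varepsilon Y_{ij}$$

for a known function $\theta^0$. Both priors have the following properties.

* **(P1)** The nodes are independent. The slab of node $i$ is determined by $\omega_i$ and is uniform on $W$ values. Given $\omega_i$, the label $c_i$ is uniform on the $k/W$ labels of that slab.
* **(P2)** $|t_i|\le\Delta$, $|\xi_i|\le D^C$ and $\mathbb E\xi_i^2=1$.
* **(P3)** $\mathbb E[\xi_it_i^l\mid\omega_i,c_i]=0$ for $0\le l\le D$.

For the monotone prior, (P3) holds because $t$ is affine in $x_1$ on each cube and $\psi$ has vanishing moments. For the folded prior, it holds because the sign in $\xi_i$ is uniform given the folded position.

Apply Lemma C conditionally on $\omega$, with $Y=Y_{12}$, $X=\rho\theta$ and $[p_0,p_1]=[3\rho/8,7\rho/8]$. Then use the Cauchy–Schwarz inequality over $\omega$. Every polynomial $\varphi$ of degree at most $D$, with coefficients depending on $\omega$, satisfies

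$$(\mathbb E[Y_{12}\varphi])^2\le\Sigma\cdot\mathbb E\varphi^2,\qquad \Sigma=\sum_{|F|\le D}(22\rho)^{|F|}\,\mathbb E\Big[\mathrm{cum}\big(Y_{12},(\theta_e)_{e\in F}\mid\omega\big)^2\Big].\tag{B.7}$$

Here $F$ ranges over sets of node pairs. We show that $\Sigma\le1/4$.

**Step 1: expanding the cumulants.** The constants $\theta^0_e$ do not contribute. By multilinearity, each cumulant in (B.7) is a sum of $3^{|F|}$ terms. In a term, each pair $e=\{i,j\}\in F$ contributes one of $\varepsilon Y_e$, $t_i$ and $t_j$.

Consider a term with $a$ variables of type $Y$, besides $Y_{12}$, and $b$ variables of type $t$. Write it as $\varepsilon^aK$. Let $\mathcal H$ be the multigraph formed by the $a$ pairs of type $Y$ and the pair $\{1,2\}$. Let $v$ be its number of nodes.

Apply the law of total cumulance (Brillinger, 1969), conditioning on $U$. The variables $t_i$ are then constants. For a set $E$ of edges of $\mathcal H$, the conditional joint cumulant of $(Y_e)_{e\in E}$ is $\sigma_{|E|}A_E$. Here $\sigma_l$ is the $l$th cumulant of a uniform sign, and

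$$A_E=\prod_{\{i,j\}\in E}\xi_i\xi_j\cdot\mathbf 1\big\{\text{all edges of }E\text{ have the same unordered pair of labels}\big\}.$$

We have $|\sigma_l|\le l^l$, and $\sigma_l=0$ for odd $l$. Therefore

$$K=\sum_\pi\Big(\prod_{E\in\pi}\sigma_{|E|}\Big)K_\pi,\qquad K_\pi=\mathrm{cum}\big((A_E)_{E\in\pi},t_{i_1},\dots,t_{i_b}\mid\omega\big),$$

where $\pi$ runs over the partitions of the $a+1$ edges of $\mathcal H$ into sets of even size. In particular $a\ge1$ and $|\pi|\le(a+1)/2$.

**Step 2: the terms that vanish.** If $K_\pi\not\equiv0$, then two conditions hold.

(i) *Every node of $\mathcal H$ has degree at least 2, so that $v\le a+1$.* Suppose node $i$ has degree 1, and expand $K_\pi$ into products of moments. Each product contains the expectation of $\xi_it_i^l$, for some $l\le D$, multiplied by a function of $c_i$ and of the other nodes. This expectation is zero by (P3).

(ii) *The nodes $i_1,\dots,i_b$ belong to $\mathcal H$, and the sets $E\in\pi$ are connected to one another through shared nodes.* Otherwise the arguments of $K_\pi$ split into two groups that are independent given $\omega$.

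**Step 3: the size of the other terms.** The cumulant $K_\pi$ is a linear combination of products of moments, with one product for each way of grouping its arguments. The coefficients have total absolute value at most $(D+1)^{a+b+1}$. In each product we bound the factors $\xi$ and $t$ by (P2). What remains is a product, over the groups, of probabilities that labels coincide.

The event in $A_E$ implies that the edges of $E$ can be oriented so that all tails share a label and all heads share a label. We take a union bound over the $2^{a+1}$ orientations of $\mathcal H$, and fix one of them. Each group then imposes an equivalence relation on the nodes. Call the number of nodes minus the number of classes its *rank*. By (P1), a relation of rank $u$ holds with conditional probability

$$(W/k)^u\,\mathbf 1\{\text{each class lies in one slab}\}.$$

Let $u^*$ be the rank of the relation generated by all the groups together. Rank is subadditive, so the product of the probabilities is at most $(W/k)^{u^*}$ times the indicator that each class of this relation lies in one slab. That indicator has mean $W^{-u^*}$. The square of the product therefore has mean at most $(W/k^2)^{u^*}$.

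Form a graph whose vertices are the classes of the generated relation. Give it one edge for each $E\in\pi$, joining the class of the tails to the class of the heads. By (ii) this graph is connected. It thus has at most $|\pi|+1\le(a+3)/2$ vertices, and so $u^*\ge(v-(a+3)/2)_+$.

There are at most $(D+1)^{a+1}$ partitions $\pi$. By Minkowski's inequality,

$$\mathbb EK^2\le D^{C(a+b)}\Delta^{2b}\,(W/k^2)^{(v-(a+3)/2)_+}.\tag{B.8}$$

**Step 4: counting.** For given $a,b,v$, there are at most $n^{v-2}v^{2a}$ choices of $\mathcal H$. By (ii), each pair of type $t$ has its contributing endpoint in $\mathcal H$, so these pairs can be chosen in at most $(vn)^b$ ways. By (i), $v-(a+3)/2\le(a-1)/2$. Hence

$$n^{v-2}(W/k^2)^{(v-(a+3)/2)_+}\le n^{(a-1)/2}\max\{1,nW/k^2\}^{(a-1)/2}\le\Xi^{\,a},$$

where $\Xi=\max\{\sqrt n,\,n\sqrt W/k\}$. Apply the Cauchy–Schwarz inequality to the $3^{|F|}$ terms of each cumulant, and use (B.8). This yields

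$$\Sigma\le\sum_{a\ge1}\big(D^C\rho\varepsilon^2\Xi\big)^a\ \sum_{b\ge0}\big(D^Cd\Delta^2\big)^b .$$

Now $1/(\rho\Xi)=\min\{\sqrt n/d,\,k/(d\sqrt W)\}$. So (4.2) gives $\Sigma\le1/4$ once $C_2$ is large.

**Step 5: from correlation to error.** Let $\eta^2=\mathbb E(\hat\theta_{12}-\theta_{12})^2$ and $\varphi=\hat\theta_{12}-\theta^0_{12}$. Then $(\mathbb E\varphi^2)^{1/2}\le\eta+2\Delta+\varepsilon$. Since $\mathbb E[Y_{12}\mid U]=0$ and $\mathbb EY_{12}^2=1$,

$$\varepsilon=\mathbb E\big[Y_{12}(\theta_{12}-\theta^0_{12})\big]\le\eta+\mathbb E[Y_{12}\varphi]\le\eta+\tfrac12(\eta+2\Delta+\varepsilon).$$

Hence $\varepsilon\le3\eta+2\Delta$. ∎

### B.8 Proof of Theorem 1

Define

$$h_0=(nd)^{-1/(2\alpha+2q)},\qquad h_1=d^{-2/(4\alpha+2q-1)},\qquad h_2=d^{-5/(8\alpha+4q)}.$$

These are the bandwidths at which $h^{2\alpha}$ equals $h^{-2q}/(nd)$, $h^{1/2-q}/d$ and $h^{-q}d^{-5/4}$, respectively. If $4\alpha+2q\le5$, then $h_1\le h_2\le d^{-1/2}$. Otherwise $h_1\ge h_2$.

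**Part (a), upper bound.** Let $\eta=h_0^\alpha$. The Hölder class has a uniform $\eta$-net of log-cardinality $O(\eta^{-2q/\alpha})$. Evaluate its members at all $n$-tuples of points from a grid of mesh $\eta^{1/\min(\alpha,1)}$. This gives a set $\mathcal N$ with $\log|\mathcal N|\lesssim\eta^{-2q/\alpha}+n\log n$, which contains a matrix within $O(\eta)$ of $\theta$ entrywise. By Lemma A, least squares over $\mathcal N$ has MSE $O(\eta^2+(\log n)/d)$.

**Part (a), lower bound.** We use two standard facts. First, if a uniform sign is observed through two laws with Kullback–Leibler divergence $\mathrm{KL}$, then its expected posterior variance is at least $1-\sqrt{\mathrm{KL}/2}$. Second, for $u,u'\in[3/8,7/8]$, the divergence between $\mathrm{Bernoulli}(\rho u)$ and $\mathrm{Bernoulli}(\rho u')$ is $O(\rho(u-u')^2)$. By symmetry it suffices to consider $\theta_{12}$.

Take $w=1/2+(x_1+y_1)/8$. Cut $[0,1]$ into $2N$ equal intervals, grouped in consecutive pairs, where $N=\lceil C\sqrt d\rceil$. Reveal all the latent variables, except which interval of its pair contains the first coordinate of $U_1$. The two remaining hypotheses have $\mathrm{KL}\lesssim d/N^2$, which is at most $1/2$ for large $C$. Their values of $\theta_{12}$ differ by $1/(16N)$. So the risk is $\gtrsim1/d$.

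Next take the monotone prior with $D=2$, $W=1$, $1/h=\lfloor1/h_0\rfloor$ and $\varepsilon=ch^\alpha$. Here $k\le n$. Reveal $U$ and all of $B$ except $B_{c_1c_2}$. Given $U_1$ and $U_2$, the expected number of node pairs affected by this sign is $O(n^2/k^2)$. The conditional expectation of the divergence is therefore $O(\rho\varepsilon^2n^2/k^2)=O(c^2)$. For small $c$, the risk is at least $\frac12\varepsilon^2\,\mathbb E\xi_1^2\xi_2^2\gtrsim h_0^{2\alpha}$.

**Part (b).** If $d<\log n$, then $r_{\rm comp}\ge1/\log n$ and a constant estimator suffices. Assume $d\ge\log n$, and round $1/h$ down to an integer in the choices below. Every $h\ge h_0$ has $k\le n^{q/(\alpha+q)}$, so Lemma 5 applies.

If $\sqrt n/d\le d^{-\gamma}$, take $h=h_0$. Lemma 5 gives the claim.

Otherwise, for $\mathcal M$ with $\alpha>3/4$, use Lemma 1. In the remaining cases take $h=\max\{h_0,h_1,h_2\}$. Then

$$\frac{k^2}{nd}\lesssim h^{2\alpha},\qquad \frac{k\sqrt\tau}d\lesssim\frac{h^{1/2-q}}{d}+\frac{h^{-q}(\log n)^{1/4}}{d^{5/4}}\lesssim h^{2\alpha}\log n.$$

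Since $h^{2\alpha}\lesssim r_{\rm stat}+d^{-\gamma}$, Lemma 5 again gives the claim.

**Part (c).** Let $r^*$ be the worst-case MSE of a degree-$D$ estimator. By (a), $r^*\gtrsim r_{\rm stat}\ge1/d$.

Consider a prior that satisfies (4.2) and is supported on $\mathcal W$. Some pair of nodes has Bayes risk at most $2r^*$, and $\Delta^2\le1/d\lesssim r^*$. Lemma 7 therefore gives

$$r^*\ge D^{-C}\min\Big\{h^{2\alpha},\frac{k}{d\sqrt W},\frac{\sqrt n}d\Big\}.\tag{B.9}$$

It remains to choose the prior so that the first two entries are at least $D^{-C}d^{-\gamma}$.

* If $4\alpha+2q\le5$, use the monotone prior with $W=\lceil D^{C_2}\sqrt d\rceil$ and $1/h=W\lceil d^{-1/2}/h_2\rceil$. Then $D^{-C}h_2\le h\le h_2$. Both entries are at least $D^{-C}h_2^{2\alpha}=D^{-C}d^{-\gamma}$.
* For $\mathcal M$ with $3/4<\alpha\le1$, use the monotone prior with the same $W$ and $h=1/W$. Then $h^{2\alpha}\ge D^{-C}d^{-\alpha}$ and $k/(d\sqrt W)\ge d^{-3/4}\ge d^{-\alpha}$. For $\alpha>1$ we have $d^{-\gamma}=1/d$, which is already covered by (a).
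* For $\mathcal S$ with $4\alpha+2q>5$, use the folded prior with $1/h=2\lceil1/h_1\rceil$. Both entries are of order $h_1^{2\alpha}=d^{-\gamma}$.

Combine (B.9) with $r^*\gtrsim r_{\rm stat}$. Since $D\ge2$, constants can be absorbed into the power of $D$, and we obtain $r^*\ge D^{-C}r_{\rm comp}$. ∎
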